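# Sharp Inertial Thresholds for a Half-space Projection Algorithm for Nonmonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen, Manh and Dinh proved that an inertial algorithm which projects onto the farthest stored half-space converges for continuous variational inequalities in $\mathbb R^n$ with a Minty solution, provided that the inertial terms are summable. We determine how much inertia is possible without summability. Under the same assumptions on the problem, the iterates converge for arbitrary inertial factors in $[0,1/3]$, while every constant factor in $(1/3,1)$ fails on an example in $\mathbb R^9$. Our main result goes beyond $1/3$. For a constant factor $\theta\le 1/2$, every bounded sequence of iterates approaches the solution set, and it converges if that set is totally disconnected. Boundedness is automatic if, for instance, the feasible set is bounded and the cost mapping grows at most linearly. With a relaxation parameter $\tau\in(0,2)$, the condition becomes $\tau\le2(1-\theta)$. Outside this region the algorithm cycles on a smooth problem with a unique solution, in sufficiently high dimension.

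*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C33.

*Key words and phrases.* variational inequality, Minty solution, inertial algorithm, farthest half-space, sharp threshold.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^n$, and let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem $\mathrm{VIP}(C,F)$ asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge0\quad\forall y\in C,$$
and the associated Minty problem asks for $x\in C$ with
$$\langle F(y),y-x\rangle\ge0\quad\forall y\in C.$$
Write $S$ and $S_M$ for the two solution sets. Continuity gives $S_M\subset S$. We assume throughout that $S_M\neq\emptyset$, and we impose no monotonicity.

The classical convergence theory of the extragradient method [8] needs monotonicity or pseudomonotonicity. Ye and He [17] obtained convergence under $S_M\ne\emptyset$ alone, by projecting onto the intersection of $C$ with all half-spaces generated so far. See [4] for multivalued mappings and [7] for inertial methods in that setting. Ye [16] replaced this increasingly expensive projection by a projection onto the farthest stored half-space. For linear inequalities, this rule goes back to [1, 12].

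Tuyen, Manh and Dinh [15] applied Ye's step at the extrapolated point $x^k+\theta_k(x^k-x^{k-1})$. Their main theorem [15, Theorem 3.4] gives convergence to a point of $S$ under the safeguard
$$\theta_k\|x^k-x^{k-1}\|\le\mu_k,\qquad\sum_k\mu_k<\infty.\tag{1.1}$$
Thus their inertial term is a summable perturbation of Ye's method.

General results on inertial iterations avoid such safeguards when the inertia is small. Alvarez and Attouch [2] allowed nondecreasing factors with supremum below $1/3$ in the proximal point method. This was extended to relaxed iterations [3], to families of quasi-nonexpansive operators [10], and to such families with errors [5]. For projections with constant inertia $\theta$ and relaxation $\tau$, these results require
$$\tau(1-\theta+2\theta^2)<2(1-\theta)^2.\tag{1.2}$$
For $\tau=1$ this is $\theta<1/3$. It is the widest range we know of that applies to the present algorithm, and computations with plane rotations [5, Section 3.2] indicate that it is tight for general operators.

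We show that the algorithm of [15] has two different thresholds.

1. For $\tau=1$, with no further assumption on the problem, the iterates converge for arbitrary $\theta_k\in[0,1/3]$ and summable perturbations (Theorem 3.3). This contains [15, Theorem 3.4]. For each constant $\theta\in(1/3,1)$, convergence can fail in $\mathbb R^9$, although all half-spaces are stored (Example 4.3).

2. In the region
$$\tau\le2(1-\theta),\qquad 0<\tau<2,\tag{1.3}$$
bounded iterates approach $S$, and they converge if $S$ is totally disconnected, for example finite. The iterates are bounded if $C$ is bounded and $F$ grows at most linearly (Theorem 3.5). No larger region works in all dimensions (Example 4.2).

For $\tau=1$, condition (1.3) is $\theta\le1/2$. It is strictly weaker than (1.2) for every $\theta\in(0,1)$. At $\theta=0.9$, for instance, it permits $\tau=0.2$, whereas (1.2) forces $\tau<0.012$.

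Theorem 3.3 is close to known results: for nondecreasing factors with supremum below $1/3$, it follows from [5, Proposition 2.1] and Lemma 3.2 below. The main contributions are Theorem 3.5 and the two examples.

Momentum for a fixed finite system of linear inequalities is studied in [11]. The energy in Lemma 3.4 is of the type used for a fixed convex objective in [6], and the scaling of Polyak steps by $1-\theta$ appears in [13]. Here the underlying convex function increases with each new half-space, so this energy need not decrease along the iterates. We apply it to limits of rescaled trajectories instead.

Section 2 collects preliminary facts. Section 3 presents the algorithm and its convergence, and Section 4 gives the examples.

## 2. Preliminaries

We write $d(x,A)$ for the distance from $x$ to a set $A$, and $P_A$ for the projection onto a nonempty closed convex set $A$. The natural residual is
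$$r(x,\lambda)=x-P_C(x-\lambda F(x)),\qquad\lambda>0.$$
The next two lemmas are standard; see [15, Section 2].

**Lemma 2.1.**

(a) *$P_A$ is nonexpansive, and $\langle x-P_Ax,y-P_Ax\rangle\le0$ for $y\in A$.*

(b) *For each $\lambda>0$, we have $x\in S$ if and only if $r(x,\lambda)=0$.*

(c) $\|r(x,\lambda)\|\ge\min\{1,\lambda\}\|r(x,1)\|$.

**Lemma 2.2.** *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ and $\sum b_k<\infty$, then $\{a_k\}$ converges.*

**Lemma 2.3** ([14]). *If $\{x^k\}\subset\mathbb R^n$ is bounded and $x^{k+1}-x^k\to0$, then its set of cluster points is compact and connected.*

In finite dimension, late half-spaces add little to the earlier ones, in the following sense.

**Lemma 2.4.** *Let each of $T_1,T_2,\dots$ be a closed half-space or $\mathbb R^n$, and suppose that they all contain $p$. Put $f_k=\max_{j\le k}d(\cdot,T_j)$ and $f=\sup_kf_k$. Then $f$ is convex and $1$-Lipschitz, $f(p)=0$, and*
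$$\varepsilon_k:=\sup_{x\in\mathbb R^n}\frac{f(x)-f_k(x)}{1+\|x-p\|}\to0.$$

*Proof.* Write $d(x,T_j)=(\langle\nu_j,x-p\rangle-b_j)_+$ with $\|\nu_j\|\le1$ and $b_j\ge0$. The assertions about $f$ follow.

Given $\varepsilon>0$, choose $N$ such that every $\nu_j$ is within $\varepsilon$ of one of $\nu_1,\dots,\nu_N$. With $b=\max_{i\le N}b_i$, we get
$$f(x)\le f_N(x)+\varepsilon\|x-p\|+b.$$
So the quotient is at most $2\varepsilon$ when $k\ge N$ and $\|x-p\|\ge b/\varepsilon$. On the ball $\|x-p\|\le b/\varepsilon$, Dini's theorem gives $f_k\to f$ uniformly. □

## 3. An inertial algorithm for VIPs

We study the method of [15] without (1.1), allowing also a relaxation parameter and perturbations.

**Algorithm 1.**

*Initialization.* Choose $\gamma>0$, $\beta,\delta\in(0,1)$, $\tau\in(0,2)$, points $x^0,x^1\in\mathbb R^n$, and one of the rules (L1), (L2) below.

*Iteration $k$* ($k=1,2,\dots$).

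*Step 1.* Choose $\theta_k\in[0,1)$ and $e^k\in\mathbb R^n$, and set
$$w^k=x^k+\theta_k(x^k-x^{k-1})+e^k.$$

*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{\gamma,\gamma\beta,\gamma\beta^2,\dots\}$ for which $z=P_C(w^k-\lambda F(w^k))$ satisfies the chosen rule:
$$\lambda\langle F(w^k)-F(z),w^k-z\rangle\le\delta\|w^k-z\|^2,\tag{L1}$$
$$\lambda\|F(w^k)-F(z)\|\le\delta\|w^k-z\|.\tag{L2}$$
Denote the accepted point by $z^k$.

*Step 3.* Put
$$q^k=w^k-z^k-\lambda_k(F(w^k)-F(z^k)),\qquad T_k=\{x:\langle q^k,x-z^k\rangle\le0\}.$$
Let $\widehat T_k$ be any of $T_1,\dots,T_k$ that is farthest from $w^k$, and set
$$x^{k+1}=w^k+\tau\big(P_{\widehat T_k}(w^k)-w^k\big).$$

*Remark 3.1.* Algorithms 1 and 2 of [15] are obtained with the rules (L1) and (L2) by taking $\tau=1$, $\theta_k=0$, and $e^k$ equal to their inertial term. Then $\sum\|e^k\|<\infty$ by (1.1). Their Algorithm 3, for $L$-Lipschitz $F$, is the further special case $\gamma L\le\delta$.

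We use the notation
$$v^k=x^k-x^{k-1},\qquad g^k=w^k-P_{\widehat T_k}(w^k),\qquad d_k=\|g^k\|,\qquad K=\bigcap_{j\ge1}T_j.$$
The next lemma isolates the part of the analysis in [15, 16] that does not involve inertia.

**Lemma 3.2.**

(a) *Step 2 terminates.*

(b) *$S_M\subset K$, and $(1-\delta)\|w^k-z^k\|^2\le\|q^k\|d_k$ for all $k$.*

(c) *If $w^k\to x^*$ and $d_k\to0$ along a subsequence, then $x^*\in K\cap S$.*

*Proof.* Since (L2) implies (L1), under either rule an accepted step satisfies (L1) and a rejected step violates (L2).

(a) If $w^k\in S$, the first trial is accepted. Otherwise, suppose that every trial point $z_\lambda$ is rejected. For trial values $\lambda\le1$,
$$\|F(w^k)-F(z_\lambda)\|>\frac\delta\lambda\|w^k-z_\lambda\|\ge\delta\|r(w^k,1)\|>0.$$
The left side is bounded as $\lambda\to0$, so $z_\lambda\to w^k$. Then the left side tends to $0$, a contradiction.

(b) For $p\in S_M$,
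$$\langle q^k,p-z^k\rangle=\langle w^k-\lambda_kF(w^k)-z^k,p-z^k\rangle+\lambda_k\langle F(z^k),p-z^k\rangle\le0.$$
By (L1),
$$(1-\delta)\|w^k-z^k\|^2\le\langle q^k,w^k-z^k\rangle\le\|q^k\|\,d(w^k,T_k)\le\|q^k\|d_k.$$

(c) Since $d(w^k,T_j)\le d_k$ for $k\ge j$, we have $x^*\in K$. Along the subsequence, $z^k$ and $q^k$ are bounded, so $w^k-z^k\to0$ by (b). If $\lambda_k$ is bounded away from $0$ along a further subsequence, then Lemma 2.1 gives $x^*\in S$.

Otherwise $\lambda_k\to0$, and for large $k$ the point $\tilde z^k=P_C(w^k-\beta^{-1}\lambda_kF(w^k))$ was rejected. Nonexpansiveness gives $\tilde z^k-z^k\to0$. As in (a),
$$\delta\|r(w^k,1)\|\le\|F(w^k)-F(\tilde z^k)\|\to0,$$
so again $x^*\in S$. □

The first theorem needs no additional assumption on the problem. The weights $a_k$ in its proof are borrowed from [3].

**Theorem 3.3.** *Let $F$ be continuous and $S_M\ne\emptyset$. Suppose that $\tau=1$, that $0\le\theta_k\le1/3$ for all $k$, and that $\sum\|e^k\|<\infty$. Then $\{x^k\}$ converges to a solution of $\mathrm{VIP}(C,F)$.*

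*Proof.* *Step (i): an energy inequality.* Put
$$a_k=\theta_k+\theta_k\theta_{k+1}+\theta_k\theta_{k+1}\theta_{k+2}+\cdots\in[0,1/2],\qquad t_k=1+a_{k+1},$$
so that $a_k=\theta_kt_k$. Fix $p\in K$ and define
$$E_k=\|x^k+a_kv^k-p\|^2+\|a_kv^k\|^2,\qquad y^k=a_kv^k+t_ke^k.$$
From $v^{k+1}=\theta_kv^k+e^k-g^k$ we obtain $y^k-v^{k+1}=a_{k+1}v^{k+1}+t_kg^k$. Also, $\langle g^k,x^{k+1}-p\rangle\ge0$ by Lemma 2.1(a). Expanding $x^k+y^k-p=(x^{k+1}-p)+(y^k-v^{k+1})$ therefore gives
$$\|x^k+y^k-p\|^2\ge\|x^{k+1}+a_{k+1}v^{k+1}-p\|^2-a_{k+1}^2\|v^{k+1}\|^2+\|y^k-v^{k+1}\|^2.$$
Add $\|y^k\|^2$ and use $\|y\|^2+\|y-v\|^2=\frac12\|2y-v\|^2+\frac12\|v\|^2$. This yields
$$
\begin{aligned}
&E_{k+1}+\tfrac12\|2y^k-v^{k+1}\|^2+\tfrac12(1-4a_{k+1}^2)\|v^{k+1}\|^2\\
&\qquad\le\|x^k+y^k-p\|^2+\|y^k\|^2\le\big(\sqrt{E_k}+3\|e^k\|\big)^2.
\end{aligned}\tag{3.1}
$$
The last step is the triangle inequality in $\mathbb R^{2n}$.

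*Step (ii): $v^k\to0$.* By Lemma 2.2, $\sqrt{E_k}$ converges, so $\{x^k\}$ is bounded. Since $(1-2a_k)^2\le1-4a_k^2$, inequality (3.1) also gives $v^{k+1}-2y^k\to0$ and $(1-2a_k)v^k\to0$. Hence
$$v^{k+1}-v^k=(v^{k+1}-2y^k)+2t_ke^k-(1-2a_k)v^k\to0.$$
For each fixed $m$, it follows that $x^{k+m}-x^k-mv^k\to0$. Thus $\limsup\|v^k\|\le2\sup_j\|x^j\|/m$ for every $m$, and $v^k\to0$.

*Step (iii): convergence.* Now $g^k\to0$, $w^k-x^k\to0$, and $E_k-\|x^k-p\|^2\to0$. So $\|x^k-p\|$ converges for every $p\in K$. By Lemma 3.2(c), any cluster point $x^*$ lies in $K\cap S$. Taking $p=x^*$ gives $x^k\to x^*$. □

In particular, the upper bound on the inertial factor in [15] may be increased by $1/3$ at every iteration.

To go beyond $1/3$, we first consider a fixed convex function and a trajectory with an infinite past.

**Lemma 3.4.** *Let $\theta\in[0,1)$ and $\tau\in(0,2)$ satisfy $\tau\le2(1-\theta)$. Let $\phi\colon\mathbb R^n\to[0,\infty)$ be convex and have a zero. Let $\{x^k\}_{k\le1}$ be a bounded sequence, and put*
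$$v^k=x^k-x^{k-1},\qquad w^k=x^k+\theta v^k,\qquad g^k=(w^k-x^{k+1})/\tau,\qquad d_k=\|g^k\|.$$
*Suppose that for all $k\le0$ and $y\in\mathbb R^n$,*
$$d_k=\phi(w^k),\qquad\langle g^k,y-w^k\rangle+d_k^2\le d_k\phi(y).\tag{3.2}$$
*Then $g^k=v^k=0$ for all $k\le0$.*

*Proof.* *Step (i): a decreasing energy.* Let $G=\phi^2/2$, which is convex, and put
$$\Delta_k=\langle g^k,v^k\rangle-G(x^k)+G(x^{k-1}).$$
Since $x^k=(w^k+\theta x^{k-1})/(1+\theta)$, we have
$$J_k:=G(w^k)+\theta G(x^{k-1})-(1+\theta)G(x^k)\ge0.$$
Apply (3.2) with $y=x^{k-1}=w^k-(1+\theta)v^k$, and use
$$d_k\phi(y)-d_k^2=G(y)-G(w^k)-\tfrac12(\phi(y)-d_k)^2.$$
The result is
$$(1+\theta)\Delta_k\ge J_k+\tfrac12\big(\phi(x^{k-1})-d_k\big)^2\ge0.\tag{3.3}$$

Set $\omega=\tau/(1-\theta)\in(0,2]$, $\kappa=2\omega\theta^2/(1-\theta)$, and
$$u^k=\frac{x^k-\theta x^{k-1}}{1-\theta}=w^k+\frac{\theta^2}{1-\theta}v^k.$$
Then $u^{k+1}=u^k-\omega g^k$. If $\phi(p)=0$, then (3.2) gives $\langle g^k,w^k-p\rangle\ge d_k^2$. Expanding $\|u^{k+1}-p\|^2$, we find that $V_k(p)=\|u^k-p\|^2+\kappa G(x^{k-1})$ satisfies
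$$V_{k+1}(p)\le V_k(p)-\omega(2-\omega)d_k^2-\kappa\Delta_k.\tag{3.4}$$

*Step (ii): the remote past is stationary.* The sequence $V_k(p)$ is bounded. So both subtracted terms in (3.4) tend to $0$ as $k\to-\infty$. By a diagonal argument, choose $k_i\to-\infty$ such that $x^{k_i+k}\to\bar x^k$ for every $k\in\mathbb Z$. Mark the quantities belonging to this limit sequence with bars. They satisfy (3.2) and (3.3) for all $k\in\mathbb Z$, and
$$\omega(2-\omega)\bar d_k^2=\kappa\bar\Delta_k=0.$$

We claim that $\bar g^k=0$ for all $k$. This is clear if $\omega<2$.

If $\omega=2$, then $\theta=1-\tau/2>0$, so $\bar\Delta_k=0$. By (3.3), $\phi(\bar x^{k-1})=\bar d_k$ and $\bar J_k=0$, whence $\phi(\bar x^k)=\bar d_k$. Thus $\phi$ has one common value $d$ at all the points $\bar x^j,\bar w^j$, and $\langle\bar g^k,\bar v^k\rangle=0$.

Fix $k$ and let $\ell(y)=\langle\bar g^k,y-\bar w^k\rangle$. By (3.2), $\ell\le0$ at all the points $\bar x^j,\bar w^j$. Moreover $\ell(\bar x^k)=0$. Since $\bar x^j$ is a convex combination of $\bar w^j$ and $\bar x^{j-1}$ with positive weights, $\ell(\bar x^j)=0$ implies $\ell(\bar x^{j-1})=0$. Hence $\bar g^k\perp\bar v^j$ for all $j\le k$.

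Because $\tau\bar g^j=\theta\bar v^j-\bar v^{j+1}$, we get $\bar g^k\perp\bar g^j$ for all $j<k$. So $\mathbb R^n$ contains an infinite sequence of pairwise orthogonal vectors of length $d$. This forces $d=0$ and proves the claim.

*Step (iii): conclusion.* Now $\bar v^{k+1}=\theta\bar v^k$ for all $k\in\mathbb Z$, and boundedness gives $\bar v^k=0$. So all $\bar x^k$ equal one point $a$ with $\phi(a)=0$, and $V_{k_i}(a)\to0$.

The sequence $V_k(a)$ is nonnegative and nonincreasing in $k$, and $k_i\to-\infty$. It therefore vanishes identically. Hence $u^k=a$ for $k\le1$, and $g^k=0$ for $k\le0$. Finally, $v^{k+1}=\theta v^k$ and boundedness give $v^k=0$. □

The following theorem is our main result. It covers all constant parameters satisfying (1.3).

**Theorem 3.5.** *Let $F$ be continuous and $S_M\neq\emptyset$. Let $\{x^k\}$ be generated by Algorithm 1 with*
$$\limsup_{k\to\infty}\theta_k\le1-\frac\tau2,\qquad\theta_{k+1}-\theta_k\to0,\qquad e^k\to0.$$

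(a) *If $\{x^k\}$ is bounded, then $d(x^k,S)\to0$, and the cluster points of $\{x^k\}$ form a compact connected subset of $S$. If in addition $S$ is totally disconnected, then $\{x^k\}$ converges to a solution of $\mathrm{VIP}(C,F)$.*

(b) *The sequence $\{x^k\}$ is bounded in each of the following cases:*

- (B1) *$C$ is bounded and rule (L2) is used;*
- (B2) *$C$ is bounded and $\sup_x\|F(x)\|/(1+\|x\|)<\infty$;*
- (B3) *$F$ is Lipschitz continuous and $\liminf_{\|x\|\to\infty}\|r(x,1)\|/\|x\|>0$.*

*Proof.* Fix $p\in S_M$ and put $M_k=1+\max_{j\le k}\|x^j-p\|$.

*Step (i).* We show, without assuming boundedness, that
$$\frac{d_k+\|v^k\|}{M_k}\to0.\tag{3.5}$$
Take $f_k$, $f$ and $\varepsilon_k$ from Lemma 2.4. The choice of $\widehat T_k$ means that $d_k=f_k(w^k)$. Hence
$$0\le f(w^k)-d_k\le\varepsilon_k(1+\|w^k-p\|).\tag{3.6}$$
For every $y\in\mathbb R^n$, we also have
$$\langle g^k,y-w^k\rangle+d_k^2=\langle g^k,y-P_{\widehat T_k}(w^k)\rangle\le d_k\,d(y,\widehat T_k)\le d_kf(y).\tag{3.7}$$

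Suppose that the quotient in (3.5) is bounded away from $0$ along $k_i\to\infty$. Put $R_i=M_{k_i}\ge1$ and
$$x_i^j=\frac{x^{k_i+j}-p}{R_i}\quad(-k_i\le j\le1),\qquad\phi_i(y)=\frac{f(p+R_iy)}{R_i}.$$
We have $\|x_i^j\|\le1$ for $j\le0$. The points $x_i^1$ are bounded too, because $d_k\le\|w^k-p\|\le3M_k+\|e^k\|$. The functions $\phi_i$ are nonnegative, convex and $1$-Lipschitz, and they vanish at $0$.

By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $\phi_i\to\phi$ locally uniformly, that $x_i^j\to\bar x^j$ for every $j\le1$, and that $\theta_{k_i}\to\theta\le1-\tau/2$. For each fixed $j$, the hypotheses give $\theta_{k_i+j}\to\theta$ and $e^{k_i+j}/R_i\to0$.

Take $k=k_i+j$ with $j\le0$. Divide (3.6) by $R_i$, and divide (3.7), evaluated at $p+R_iy$, by $R_i^2$. In the limit, the bounded sequence $\{\bar x^j\}_{j\le1}$ and the function $\phi$ satisfy (3.2). Lemma 3.4 then gives $g^{k_i}/R_i\to0$ and $v^{k_i}/R_i\to0$. This contradiction proves (3.5).

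*Step (ii): proof of (a).* If $\{x^k\}$ is bounded, then (3.5) gives $d_k\to0$ and $v^k\to0$, and so $w^k-x^k\to0$. By Lemma 3.2(c), all cluster points lie in $S$. Hence $d(x^k,S)\to0$. By Lemma 2.3, the cluster set is compact and connected. It is a single point if $S$ is totally disconnected.

*Step (iii): proof of (b).* In each case, Lemma 3.2(b) provides $c,R>0$ such that
$$d_k\ge c\|w^k\|\quad\text{whenever }\|w^k\|\ge R.\tag{3.8}$$
Under (B1), use $\|q^k\|\le(1+\delta)\|w^k-z^k\|$ and $\|w^k-z^k\|\ge d(w^k,C)$. Under (B2), use the latter inequality and $\|q^k\|=O(1+\|w^k\|)$. Under (B3), let $L>0$ be a Lipschitz constant. Then $\|q^k\|\le(1+\gamma L)\|w^k-z^k\|$ and $\lambda_k\ge\min\{\gamma,\beta\delta/L\}$, and Lemma 2.1(c) applies.

If $\{x^k\}$ were unbounded, there would be a subsequence with $M_k=1+\|x^k-p\|\to\infty$. Along it, (3.5) gives $\|w^k\|/M_k\to1$ and $d_k/M_k\to0$. This contradicts (3.8). □

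*Remark 3.6.* For bounded $C$, one can always arrange (B2) by replacing $F$ with $F\circ P_C$, which changes neither $S$ nor $S_M$. The test problems in [15, Examples 4.2–4.5] all have bounded $C$ and finite $S$. By Remark 3.1, Theorem 3.5 also applies to the algorithms of [15] when $\sum\mu_k<\infty$ is weakened to $\mu_k\to0$.

## 4. Examples

In this section $\theta_k\equiv\theta$ and $e^k\equiv0$. We first design a trajectory and then construct a mapping $F$ that generates it.

Let $I\subset\mathbb R^n$ be nonempty, compact and convex. Given points $x^0,x^1,\dots$, put
$$w^k=x^k+\theta(x^k-x^{k-1}),\qquad g^k=(w^k-x^{k+1})/\tau,\qquad z^k=w^k-g^k,$$
and $H_k=\{y:\langle g^k,y-z^k\rangle\le0\}$. We call $g^k$ the $k$th *push*. Consider the following conditions:

- (A1) $\langle g^k,z^k-p\rangle>0$ for all $p\in I$;
- (A2) $d(w^k,H_j)<\|g^k\|$ for all $1\le j<k$.

**Lemma 4.1.** *Suppose that one of the following holds.*

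(a) *Conditions (A1), (A2) hold for all $k\ge1$, the points $w^k,z^k$ are pairwise distinct, and $d(w^k,I)\to0$.*

(b) *The sequence is periodic, the points $w^k,z^k$ of one period are pairwise distinct, (A1) holds, and (A2) holds whenever $k-j$ is not a multiple of the period.*

*Then for any $\gamma,\beta,\delta$ there are a closed ball $C$ and a continuous mapping $F$ of at most linear growth such that $S=S_M=I$ and Algorithm 1 generates $\{x^k\}$, with either rule. No $w^k$ is a solution. In case (b) with $I=\{0\}$, the mapping $F$ is smooth and Lipschitz continuous.*

*Proof.* List the distinct points $w^k,z^k$ as $y_1,y_2,\dots$, and let $b_i=g^k$ when $y_i\in\{w^k,z^k\}$. By (A1), $\langle b_i,y_i-p\rangle>0$ for all $p\in I$. In particular, $y_i\notin I$. In case (a), $\|g^k\|=d(w^k,H_k)\le d(w^k,I)\to0$, so $b_i\to0$ and $d(y_i,I)\to0$.

We can therefore choose disjoint closed balls centered at the $y_i$, with radii less than $d(y_i,I)/2$, on which $\langle b_i,y-p\rangle>0$ for all $p\in I$. Let $\psi_i\colon\mathbb R^n\to[0,1]$ be smooth and supported in the $i$th ball, with $\psi_i(y_i)=1$. Define
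$$F(y)=\frac1\gamma\sum_i\psi_i(y)b_i+\Big(1-\sum_i\psi_i(y)\Big)(y-P_Iy).$$
The sums are locally finite outside $I$, and $F(y)\to0$ as $d(y,I)\to0$. So $F$ is continuous and vanishes on $I$. The growth and smoothness assertions follow from the formula.

For $y\notin I$ and $p\in I$, we have $\langle F(y),y-p\rangle>0$. Hence $S=S_M=I$ for any ball $C$ containing $I$. Take $C$ large enough to contain all $x^k,w^k,z^k$.

Since $F(w^k)=F(z^k)=g^k/\gamma$, the first trial point in Step 2 is $z^k$, and it is accepted. Then $T_k=H_k$, and (A2) forces $\widehat T_k=H_k$. The next iterate is thus $x^{k+1}$. □

The first example is a cycle, in the spirit of the heavy-ball counterexample in [9].

**Example 4.2.** *Let $\theta\in(0,1)$ and $2(1-\theta)<\tau<2$. For all sufficiently large $n$, there are a ball $C\subset\mathbb R^n$ and a smooth Lipschitz mapping $F$ with $S=S_M=\{0\}$ for which Algorithm 1 has a periodic trajectory that stays away from $0$.*

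Put
$$A=\tfrac12(1+\theta+\dots+\theta^{n-1}),\qquad b=A+\theta^n-\frac{1+\theta^n}\tau.$$
As $n\to\infty$, we have $b\to\frac1{2(1-\theta)}-\frac1\tau>0$. Fix $n\ge2$ with $b>0$. For $\tau=1$, this means $\theta+\dots+\theta^{n-1}>1$. Note that $b<A$ because $\tau<2$.

Let $X_k=A-\sum_{j=0}^{k-1}\theta^j$ for $0\le k\le n$. These numbers decrease strictly from $A$ to $-A$. Extend them to $k\in\mathbb Z$ by $X_{k+n}=-X_k$. The numbers $W_k=X_k+\theta(X_k-X_{k-1})$ satisfy
$$W_k=X_{k+1}\ \text{ if }n\nmid k,\qquad W_0=A+\theta^n=X_1+1+\theta^n.$$

Define $x^k=(X_k,X_{k-1},\dots,X_{k-n+1})$. This sequence has period $2n$, and $\|x^k\|\ge A$. Number the coordinates $0,\dots,n-1$. For $k=mn+i$ with $0\le i<n$, let $\nu_k$ be $(-1)^m$ times the $i$th coordinate vector. Then
$$g^k=\frac{1+\theta^n}\tau\,\nu_k,\qquad H_k=\{y:\langle\nu_k,y\rangle\le b\}.$$
Condition (A1) holds for $I=\{0\}$ because $b>0$. For $j\not\equiv k\pmod{2n}$,
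$$\langle\nu_j,w^k\rangle\le A<A+\theta^n=\langle\nu_k,w^k\rangle,$$
which gives (A2).

Finally, each of $w^k$ and $z^k$ has exactly one coordinate of largest modulus. That modulus is $A+\theta^n$ for $w^k$ and $A$ for $z^k$. The position and sign of this coordinate determine $k$ modulo $2n$. So the points of one period are distinct, and Lemma 4.1(b) applies.

The second example shows that $1/3$ is optimal in Theorem 3.3. It also shows that the condition on $S$ cannot be deleted from the last assertion of Theorem 3.5(a).

**Example 4.3.** *Let $\tau=1$, $\theta\in(1/3,1)$ and $n\ge9$. There are a ball $C\subset\mathbb R^n$ and a continuous mapping $F$ of at most linear growth such that $S=S_M$ is a segment and Algorithm 1 generates a bounded sequence that does not converge.*

It suffices to construct a sequence in $\mathbb R^9\subset\mathbb R^n$ satisfying Lemma 4.1(a). Write $x=(s,c)\in\mathbb R\times\mathbb R^8$, and let $I=[-1,1]\times\{0\}$. Here $z^k=x^{k+1}$, and $u^k=(x^k-\theta x^{k-1})/(1-\theta)$ satisfies
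$$u^{k+1}=u^k-\frac{g^k}{1-\theta}.\tag{4.1}$$

When $\theta>1/3$, a short rotation around $I$ slightly increases the distance to $I$. This gain can be spent on motion along $I$. We perform so many rotations that the iterates travel a fixed distance along $I$, and then repeat the process closer to $I$ in the opposite direction.

*Step (i): paths and gluing.* A *path* is a finite sequence $x^0,\dots,x^{N+1}$ satisfying (A1) and (A2) for $1\le k\le N$.

Let $D'\subset D$ be compact convex sets, $A\in D$ and $B\in D'$. We write $(A,D)\rightsquigarrow(B,D')$ if for every $\varepsilon>0$ there is a path with $x^0=x^1=A$ such that:

- (R1) $d(w^k,D)<\min\{\varepsilon,\|g^k\|\}$ for $1\le k\le N$;
- (R2) $d(y,H_k)<\varepsilon$ for all $y\in D'$ and $1\le k\le N$;
- (R3) the last two points are at distance less than $\varepsilon$ from $B$.

All five conditions (A1), (A2), (R1)–(R3) are open conditions on the points of the path.

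For such a path $Q$, there is $\varepsilon'\in(0,\varepsilon)$ with the following *gluing property*. Suppose that the last two points of a path $P$ are within $\varepsilon'$ of $A$, and that $d(y,H)\le\varepsilon'$ for every $y\in D$ and every half-space $H$ of $P$. Then $P$ followed by the points $x^2,x^3,\dots$ of $Q$ is a path, and its added steps satisfy (R1)–(R3).

Indeed, for small $\varepsilon'$, moving the first two points of $Q$ preserves all its strict inequalities. For a half-space $H$ of $P$ and an added step $k$, we then have
$$d(w^k,H)\le d(w^k,D)+\varepsilon'<\|g^k\|.$$
It follows that $\rightsquigarrow$ is transitive: choose the later path first, and then choose the earlier one with tolerance $\varepsilon'$.

*Step (ii): sliding.* Write $c=(c_0,c',\zeta)\in\mathbb R\times\mathbb R^6\times\mathbb R$, and let $\mathbf e$ be the unit vector of the $\zeta$-axis. Suppose that $D\subset\{\zeta=0\}$, that $A,B\in D$, and that $\langle B-A,p-B\rangle>0$ for all $p\in I$. We claim that $(A,D)\rightsquigarrow(B,D)$.

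Let $\xi=(B-A)/\|B-A\|$ and $\mu=\min_{p\in I}\langle\xi,p-B\rangle>0$. For large $N$, put
$$\eta=\frac{(1-\theta)\|B-A\|}N,\qquad h=\sqrt{\eta\mu/5},$$
and use the pushes
$$g^k=-\eta\xi+(-1)^km_kh\,\mathbf e\qquad(1\le k\le N),$$
where $m_1=1$, $m_2=2+\theta$, and $m_k=2+2\theta$ for $k\ge3$.

By induction, the $\zeta$-coordinates of $w^k$ and $x^{k+1}$ are $(-1)^k(m_k-1)h$ and $(-1)^{k+1}h$. By (4.1), the projection of $u^{N+1}$ onto $\{\zeta=0\}$ is $B$. The projections of $w^1,x^2,w^2,\dots,x^{N+1}$ lie in this order on the segment from $A$ to $B$, with increments $O(\eta)$. Consequently, for $p\in I$, $j<k$ and $y\in D$,
$$
\begin{aligned}
\langle g^k,x^{k+1}-p\rangle&\ge\eta\mu-4h^2>0,\\
\langle g^j,w^k-x^{j+1}\rangle&\le m_jm_kh^2<\|g^j\|\|g^k\|,\\
d(w^k,D)&=(m_k-1)h<\|g^k\|,\\
d(y,H_k)&\le(\eta/h)\operatorname{diam}D+h.
\end{aligned}
$$
The last two points are within $h+O(\eta)$ of $B$. Since $h\to0$ and $\eta/h\to0$ as $N\to\infty$, the claim follows.

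We use the claim in the following form. Let $D=\{|s|\le1,\ \|c\|\le2\rho,\ c\in\Gamma\}$, where $\Gamma\subset\{\zeta=0\}$ is a closed convex cone. If $A=(s,c)$ and $B=(\tilde s,\tilde c)$ lie in $D$ and $c_0,\tilde c_0>0$, then
$$\|c\|^2-\|\tilde c\|^2>4|s-\tilde s|\quad\Longrightarrow\quad(A,D)\rightsquigarrow(B,D).\tag{4.2}$$
To see this, join $A$ to $B$ by a curve on $[0,1]$ along which $s$ and $\|c\|^2$ are affine, and the direction of $c$ is the normalized linear interpolation of the two end directions. This is a $C^1$ curve in $D$. Its squared distance to any $p\in I$ has derivative at most $\|\tilde c\|^2-\|c\|^2+4|s-\tilde s|<0$. So the claim applies to every edge of a sufficiently fine inscribed polygon, and transitivity gives (4.2).

*Step (iii): a short rotation.* In the complex plane, consider
$$x^0=x^1=1,\qquad x^{k+1}=\frac{w^k}{1-it_k},$$
where $t_k=t>0$ for $k\le L$ and $t_k=0$ for $k>L$. Then $g^k=-it_kx^{k+1}$ and $v^{k+1}=\theta v^k+it_kx^{k+1}$. For fixed $L$ and $1\le k\le L$, as $t\to0$,
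$$v^{k+1}=it\,\frac{1-\theta^k}{1-\theta}+O(t^2),\qquad x^{k+1}=1+it\Big(\frac k{1-\theta}-\frac{\theta(1-\theta^k)}{(1-\theta)^2}\Big)+O(t^2).$$
By (4.1), $x^k$ converges to
$$Z=u^{L+1}=1+\frac{it}{1-\theta}\sum_{k=1}^Lx^{k+1}.$$
Substitution gives
$$|Z|^2=1+\Big(\frac{L(3\theta-1)}{(1-\theta)^3}-\frac{2\theta^2(1-\theta^L)}{(1-\theta)^4}\Big)t^2+O(t^3).$$
Since $\theta>1/3$, we can fix $L$ so that $|Z|^2\ge1+t^2$ for all small $t$.

All the points $x^k,w^k$ are $1+O(t)$, uniformly in $k$. For small $t$, the number $\operatorname{Im}(v^{k+1}\overline{x^{k+1}})$ is positive for $1\le k\le L$. It is multiplied by $\theta$ at each later step. Hence, with $\alpha=\arg Z=O(t)$,
$$0\le\arg w^k\le\arg x^{k+1}<\arg w^{k+1}<\alpha\qquad(k\ge1).\tag{4.3}$$

*Step (iv): traveling along $I$.* Let $\rho>0$ and $s_*,s^*\in[-1,1]$. Put
$$U_\rho=\{|s|\le1,\ \|c\|\le2\rho\},\qquad D_0=U_\rho\cap\{c_0\ge0,\ \zeta=0\},\qquad A_0=(s_*,2\rho,0,0).$$
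We show that
$$(A_0,D_0)\rightsquigarrow(B,D')\quad\text{for some }D'\text{ and some }B=(s^*,\bar c)\text{ with }\|\bar c\|=\rho.\tag{4.4}$$

Let $\chi=\cot(\pi/4+\alpha)$, so that $0<1-\chi=O(t)$. A packing of the five-dimensional unit sphere at scale $\sqrt t$ gives unit vectors $\sigma_1,\dots,\sigma_{N+1}\in\mathbb R^6$ with
$$\langle\sigma_j,\sigma_l\rangle<\chi\quad(j\ne l),\qquad N\ge\mathrm{const}\cdot t^{-5/2}.$$
Take $t$ so small that $N\rho^2t^2>8$, that $\alpha<\pi/4$, and that all points of Step (iii), including $Z$, have modulus less than $2$. Let $s_1=s_*,s_2,\dots,s_{N+1}=s^*$ be equally spaced, and define
$$A_j=\Big(s_j,\frac\rho{\sqrt2},\frac\rho{\sqrt2}\sigma_j,0\Big),\qquad D_j=D_{j-1}\cap\{\langle c',\sigma_j\rangle\le\chi c_0\}.$$

Fix $j\le N$. Identify the plane $\{(s_j,c_0,b\sigma_j,0):b,c_0\in\mathbb R\}$ with $\mathbb C$ through $b+ic_0$. Then $A_j=\rho e^{i\pi/4}$. Multiply the sequence of Step (iii) by $A_j$, and let $B_j=A_jZ$ be the new limit.

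By (4.3), all these points satisfy $0<b\le c_0$. For $l<j$, they therefore satisfy $b\langle\sigma_j,\sigma_l\rangle<\chi c_0$. So they lie in the relative interior of the section of $D_{j-1}$ by the plane. Also $B_j\in D_j$.

Stop the sequence when its last two points are close to $B_j$. Then replace each divisor $1-it_k$ by $1+(\eta-i)(t_k+\eta)$, with $\eta>0$ small. The pushes become $g^k=(\eta-i)(t_k+\eta)x^{k+1}$. They are orthogonal to the $s$-axis, so for $p\in I$,
$$\langle g^k,x^{k+1}-p\rangle=\eta(t_k+\eta)|x^{k+1}|^2>0,$$
where $|\cdot|$ is the modulus in the plane. This is (A1).

As $\eta\to0$, the points converge to the unperturbed ones. The unit normal and offset of $H_k$ converge to those of
$$\{\langle c',\sigma_j\rangle\le c_0\cot\alpha_k\},$$
where $\alpha_k\in[\pi/4,\pi/4+\alpha)$ is the argument of the unperturbed $x^{k+1}$. This half-space contains $D_j$. By (4.3), it contains every later unperturbed $w^l$ in its interior. So (A2) and (R1)–(R3) hold for small $\eta$, and
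$$(A_j,D_{j-1})\rightsquigarrow(B_j,D_j).$$

Next, $A_{j+1}\in D_j$, and
$$\rho^2(|Z|^2-1)\ge\rho^2t^2>8/N\ge4|s_{j+1}-s_j|.$$
Thus (4.2) gives $(B_j,D_j)\rightsquigarrow(A_{j+1},D_j)$. It also gives $(A_0,D_0)\rightsquigarrow(A_1,D_0)$. Transitivity proves (4.4) with $B=A_{N+1}$ and $D'=D_N$.

By an orthogonal change of coordinates in $\mathbb R^8$, statement (4.4) holds for $A_0=(s_*,2\rho\nu)$ with any unit vector $\nu\in\mathbb R^8$ and a suitable $D_0\subset U_\rho$.

*Step (v): passing to a smaller scale.* Let $\rho\le1/10$. Suppose that the last two points of a path are within $(1-\theta)\rho/10$ of a point $(\pm\frac12,\bar c)$ with $\|\bar c\|=\rho$. We find $\rho'\in(0,\rho/2)$, $s'\in(-1,1)$ and a unit vector $\nu$ such that, for every $\varepsilon'>0$, the path has an extension with these properties:

- its last two points are within $\varepsilon'$ of $(s',2\rho'\nu)$;
- all its half-spaces contain $U_{\rho'}$;
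- the added steps satisfy $d(w^k,I)\le2\rho$.

All new pushes will be orthogonal to the $s$-axis. The increments of $s$ are then multiplied by $\theta$ at each step, and their sum has modulus at most $\rho/5$. So $s$ stays in $(-1,1)$ and converges to some $s'\in(-1,1)$.

It remains to specify the $c$-components. Denote those of the last two old points by $y_{-1},y_0$, and those of the new points by $y_1,y_2,\dots$. Put $\hat y_m=y_m+\theta(y_m-y_{m-1})$. Both $y_0$ and $\hat y_0$ are within $3\rho/10$ of $\bar c$, so $\langle y_0,\hat y_0\rangle>0$.

By (A1), the old half-spaces contain the $R$-neighborhood of $I$ for some $R\in(0,\theta\rho/2)$. Their distances from a point $(s,c)$ with $|s|\le1$ are therefore at most $(\|c\|-R)_+$. Let $r_2=R/3$, let $r_1>0$ be sufficiently small, and let $\rho'=r_1/4$. Define
$$\nu_1=\frac{\hat y_0}{\|\hat y_0\|},\qquad y_1=r_1\nu_1,\qquad\nu=\frac{\hat y_1}{\|\hat y_1\|},\qquad y_m=\big(2\rho'+\theta^{m-2}(r_2-2\rho')\big)\nu\quad(m\ge2).$$
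Since $\hat y_1=-\theta y_0+O(r_1)$, we have $\|\hat y_1\|>R$ and $\langle\nu,\nu_1\rangle<0$. Moreover,
$$\hat y_2=(1+\theta)r_2\nu-\theta r_1\nu_1,\qquad\hat y_m=y_{m+1}\quad(m\ge3).$$
Thus $\langle\nu_1,\hat y_m\rangle<0$ for $m\ge1$, and $\|\hat y_m\|<R$ for $m\ge2$. All $\hat y_m$ have norm at most $2\rho$.

The first two pushes have lengths $\|\hat y_0\|-r_1$ and $\|\hat y_1\|-r_2$, which exceed the corresponding distances to the old half-spaces. They create the half-spaces $\{\langle\nu_1,c\rangle\le r_1\}$ and $\{\langle\nu,c\rangle\le r_2\}$. Both contain $U_{\rho'}$, and the first contains all later extrapolated points.

The third push is $r_2\nu+O(r_1)$. Its length exceeds the distance $\theta r_2+O(r_1)$ from $\hat y_2$ to the second half-space. The third half-space has unit normal $\nu+O(r_1)$, and its boundary passes through $y_3=\theta r_2\nu+O(r_1)$. So it contains $U_{\rho'}$ and all points with $c=a\nu$, $0\le a\le\|y_3\|$.

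The remaining pushes are zero. Stop at a large index and replace each of them by $\eta\nu$, with $\eta>0$ small. The points $y_m$, $m\ge3$, still lie on the ray through $\nu$, with decreasing norms greater than $2\rho'$. The half-spaces created by these small pushes are $\{\langle\nu,c\rangle\le\|y_m\|\}$, $m\ge4$, and they contain $U_{\rho'}$. At each of these steps, the extrapolated point lies in all earlier half-spaces. Hence the extension satisfies (A1), (A2) and the three required properties.

*Step (vi): the infinite sequence.* We construct paths $P_1,P_2,\dots$, each extending the previous one, and radii $\rho_1=1/10$, $\rho_{j+1}<\rho_j/2$. The last two points of $P_j$ will be at distance less than $(1-\theta)\rho_j/10$ from a point $((-1)^j/2,\bar c_j)$ with $\|\bar c_j\|=\rho_j$.

The path $P_1$ is given by (4.4). Given $P_j$, take $\rho_{j+1}=\rho'$, $s'$ and $\nu$ from Step (v). By (4.4), choose a path $Q$ starting at $(s',2\rho_{j+1}\nu)$, with $s^*=(-1)^{j+1}/2$ and tolerance $(1-\theta)\rho_{j+1}/10$. Let $\varepsilon'$ be its gluing tolerance. Extend $P_j$ by Step (v) with this $\varepsilon'$, and glue $Q$ to the result. This gives $P_{j+1}$, whose added steps satisfy $d(w^k,I)<3\rho_j$.

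At each stage, including the first, perturb the newly added points slightly so that all points $x^k$ ($k\ge2$) and $w^k$ ($k\ge1$) determined so far are distinct. This is possible because the required inequalities are open conditions, and each coincidence involving a new point defines a proper affine subspace.

The union of the paths satisfies Lemma 4.1(a). It is bounded, and both $(\frac12,0)$ and $(-\frac12,0)$ are cluster points. This completes Example 4.3.

Theorems 3.3 and 3.5, together with the two examples, give the exact thresholds.

**Corollary 4.4.** *Consider Algorithm 1 with $\theta_k\equiv\theta\in[0,1)$ and $e^k\equiv0$.*

(a) *Let $\tau=1$ and $n\ge9$. The iterates converge to a solution for all starting points, all closed convex $C\subset\mathbb R^n$, and all continuous $F$ with $S_M\ne\emptyset$ if and only if $\theta\le1/3$.*

(b) *Let $\tau\in(0,2)$. We have $d(x^k,S)\to0$ for all dimensions, all starting points, all compact convex $C$, and all continuous $F$ of at most linear growth with $S_M\ne\emptyset$ if and only if $\tau\le2(1-\theta)$. The same condition characterizes convergence to a solution on all such problems with finite $S$.*

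**Conclusion.** Without the summability safeguard, the algorithm of [15] has two sharp thresholds when all dimensions are considered. The threshold is $1/3$ for convergence of the whole sequence under the original assumptions. It is $1/2$ for approaching the solution set when $C$ is bounded and $F$ grows at most linearly, and for convergence when that set is also totally disconnected. We have not determined the first threshold for $n\le8$, or the second in a fixed dimension. We also leave open whether boundedness can be omitted from Theorem 3.5(a), and whether the mapping in Example 4.3 can be chosen Lipschitz continuous.
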